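# Link failures and rerouting in relaxed Schrödinger bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is routed by a relaxed Schrödinger bridge whose terminal penalty has weight $\eta$. Links carrying a fraction $\varepsilon$ of the traffic fail, and the bridge is recomputed. We show that the terminal distribution moves by at most $\varepsilon$ and that at most $(1+2\eta)\varepsilon$ of the traffic is rerouted, for every graph, horizon and prior. The constant is optimal. For large $\eta$ we determine the worst case to leading order. It is $\varepsilon[2\eta\,b(L/\eta)+O(\sqrt\eta)]$, where $L=\log(1/(\varepsilon\sqrt\eta))$ and $b$ is an explicit profile. Finally, relative entropy is the strongest smooth convex penalty with the constant $1+2\eta$.

## I. Introduction

A road closes while fire engines are being dispatched. The engines assigned to it need other routes, and some will now go to a different fire. That fire then has too many engines and the original one too few. Engines that never came near the closed road are therefore reassigned as well, and this may repeat many times. How much of the plan can be upset by the loss of a road that carried little traffic?

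Chen, Georgiou, Pavon and Tannenbaum [1], building on [2], [3], route such a fleet by a maximum entropy distribution on paths. They replace the terminal constraint by a relative entropy penalty. Their motivation is robustness to link failures, understood as spreading the mass over many routes, but they do not estimate the effect of a failure. We do so here. Spreading alone gives no protection: with a hard terminal constraint, the loss of an arbitrarily small flow can move half of all the mass (Example 1). With the penalty of [1], the rerouted mass is at most three times the lost flow, and three cannot be improved.

Quantitative stability of entropic transport in the marginals is studied in [4]–[6]. Duan, Lyu and Powell [7] obtain Hellinger estimates in the reference measure, and [8] treats the unbalanced problem. These results need bounds on, or regularity of, the cost. A failure makes the cost infinite on a set of paths, and so lies outside their scope. The closest result on deletions that we know is by Yoshida and Zhang [9]. For a matching program on $n$ vertices with entropic regularization $\alpha$, they bound the $\ell^1$ effect of deleting an edge by $\tilde O(\sqrt{n/\alpha})$. Our estimates depend only on $\eta$ and on the lost flow, and come with matching examples.

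Two ingredients have clear precedents. The estimate for the terminal distribution is an $L^1$ contraction principle of the kind found in [10], [11]. The use of a logarithmic test function to localize a flow is in the spirit of [12].

The paper is organized as follows. Section II formulates the problem and Section III states the main results. Section IV provides the profile $b$ and a family of extremal networks. Section V solves the problem for large $\eta$. Section VI treats random failures and other penalties.

## II. Relaxed bridges under link failures

Consider a finite directed graph, a horizon $N$, and a prior
$$\mathfrak M(x)=\mu_0(x_0)\,m_{x_0x_1}(0)\cdots m_{x_{N-1}x_N}(N-1)$$
on paths $x=(x_0,\dots,x_N)$. Let $\nu_0,\nu_N$ be probability distributions on the nodes, and let $\eta>0$. A *route* is a path with $\mathfrak M(x)\nu_0(x_0)\nu_N(x_N)>0$. The set of routes is $\Omega$, and their endpoints are called *sources* and *destinations*. We assume that every node charged by $\nu_0$ is a source.

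Write $p$ for the terminal marginal of a measure $P$ on $\Omega$, and $\mathbb D(P\|Q)=\sum P\log(P/Q)$. The *relaxed bridge* minimizes
$$\mathbb D(P\|\mathfrak M)+\eta\,\mathbb D(p\|\nu_N)\tag{1}$$
among measures with initial marginal $\nu_0$. The main problem of [1] is the case $\eta=1$. The following is the generalized Schrödinger system of [1] in product form, without its positivity hypothesis.

**Lemma 1.** *The minimizer is unique and positive on $\Omega$. A positive feasible $P$ is the minimizer if and only if, for some positive function $\hat\varphi$,*
$$P(x)=\hat\varphi(x_0)\,\mathfrak M(x)\left(\frac{\nu_N(x_N)}{p(x_N)}\right)^{\eta},\qquad x\in\Omega .$$

*Proof.* The objective is continuous and strictly convex on a product of simplices. Move mass $t$ to an empty route from a used route with the same source. The first term of (1) changes by $t\log t+O(t)$, and by convexity the second increases by at most $O(t)$. Hence the minimizer is positive. The displayed formula is the Lagrange condition, which is necessary and sufficient. ∎

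In particular the minimizer is Markovian, as required in [1].

A *failure* is a set $A\subseteq\Omega$, for instance the routes that use certain links. Let $P$ be the relaxed bridge, and let $P'$ solve the same problem on $\Omega\setminus A$. A source that loses all its routes is *stranded*, and its mass is removed from $\nu_0$. Lemma 1 applies to $P'$ too, since its proof does not use the total mass. We write $\|\cdot\|$ for one half of the $\ell^1$ norm. Every probability distribution that avoids $A$ is at distance at least $P(A)$ from $P$.

**Problem 1.** *Determine*
$$R_\eta(\varepsilon):=\sup\{\|P'-P\|:\ P(A)\le\varepsilon\},$$
*where the supremum is over all graphs, horizons, priors, marginals and failures.*

Define the potentials
$$v_j=\eta\log(p_j/p_j')\in(-\infty,+\infty],\qquad f_i=\log\big(\hat\varphi(i)/\hat\varphi'(i)\big),$$
with $f_i=0$ at stranded sources. On a route $x$ we abbreviate $v=v_{x_N}$ and $f=f_{x_0}$. By Lemma 1,
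$$P'(x)=P(x)\,e^{v-f},\qquad x\notin A.\tag{2}$$

It is convenient to use the variables $w=P+P'$, $\tau=(P'-P)/w$ and $\omega_j=(p_j-p'_j)/(p_j+p'_j)$. Then
$$\tau=\tanh\frac{v-f}{2}\ \text{ off }A,\qquad \tau=-1\ \text{ on }A,\qquad \omega_j=\tanh\frac{v_j}{2\eta}.\tag{3}$$
At each source $i$ that is not stranded, and at each destination $j$, we have the balance equations
$$\sum_{x:\,x_0=i}w\tau=0,\qquad \sum_{x:\,x_N=j}w(\tau+\omega_j)=0.\tag{4}$$
Let $\psi,\chi$ be bounded functions with $\chi(0)=0$. Multiplying (4) by $-\chi(f_i)$ and by $\psi(v_j)$, respectively, and summing gives
$$\sum_{x\in\Omega}w\,\big[\tau\,(\psi(v)-\chi(f))+\omega\,\psi(v)\big]=0.\tag{5}$$

## III. Main results

**Theorem 1.** *For every network and every failure,*
$$\|p'-p\|\le P(A),\qquad \|P'-P\|\le(1+2\eta)\,P(A).\tag{6}$$
*Moreover, $\lim_{\varepsilon\to0}R_\eta(\varepsilon)/\varepsilon=1+2\eta$.*

*Proof of (6).* Take $\psi=\chi=\mathbf 1_{(0,\infty]}$ in (5). Off $A$, the product $\tau(\psi(v)-\psi(f))$ is nonnegative. On $A$ it is at least $-1$, and there $w=P$. Hence
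$$\sum_j(p_j-p'_j)_+=\sum_x w\,\omega\,\psi(v)\le P(A).$$
The mass of $p'$ is at most that of $p$, so the first inequality follows.

Next consider the routes from one source $i$. If $f_i\le0$, their contribution to $\|P'-P\|$ is at most their total decrease. On a surviving route this decrease is
$$P(1-e^{v-f})_+\le P\,(-v)_+ .$$
If $f_i>0$, the source is not stranded, and the contribution equals the total increase. On a surviving route the increase is
$$P'(1-e^{f-v})_+\le P'\,v_+ .$$
Summing over sources and using $\log t\le t-1$, we obtain
$$\|P'-P\|\le P(A)+\sum_{j:\,p_j'>p_j}p_j|v_j|+\sum_{j:\,0<p_j'<p_j}p'_j|v_j|\le P(A)+\eta\sum_j|p'_j-p_j| .$$
The second inequality now follows from the first. ∎

The limit is proved in Section IV. The constant has a simple reading:
$$1+2\eta=1+2\sum_{k\ge1}\Big(\frac{\eta}{1+\eta}\Big)^k .$$
A failure creates a deficit at one destination and a surplus at another. Each is passed on with attenuation $\eta/(1+\eta)$, the number that bounds the contraction ratio of the algorithm in [1].

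Sustaining such a cascade requires ever larger flows, and the total mass is one. For large $\eta$ this limitation changes the answer. Define
$$h(s)=\max_{\ell>0}\frac{1-s\coth(\ell/4)}{\ell}\quad(0<s<1),\qquad\quad \int_0^{b(t)}\frac{ds}{h(s)}=t\quad(t\ge0).\tag{7}$$

**Theorem 2.** *Let $\eta\ge1$, $0<\varepsilon\le\eta^{-1/2}$ and $L=\log\dfrac1{\varepsilon\sqrt\eta}$. Then*
$$\left|\frac{R_\eta(\varepsilon)}{\varepsilon}-2\eta\,b\!\left(\frac L\eta\right)\right|\le35\sqrt\eta .$$

**Corollary 3.** *In the range of Theorem 2, up to absolute constants,*
$$R_\eta(\varepsilon)\asymp\varepsilon\min\big\{\eta,\ \sqrt{\eta(1+L)}\big\}.$$
*If $\eta\to\infty$ and $L\to\infty$, then $R_\eta(\varepsilon)\sim2\eta\varepsilon\,b(L/\eta)$. If also $L/\eta\to0$, then*
$$R_\eta(\varepsilon)\sim\varepsilon\sqrt{\eta L/2}.$$

The last expression is asymptotic to $\frac12I(\varepsilon\sqrt\eta)$, where $I$ is the Gaussian isoperimetric function. The smallest failure that can upset a fixed small fraction of the plan thus has size of order $\eta^{-1/2}$. The linear bound (6) alone would suggest $\eta^{-1}$.

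## IV. Background: the profile and chain networks

We use repeatedly the inequalities $1/x\le\coth x\le1+1/x$ for $x>0$.

**Lemma 2.** *The function $b$ is an increasing concave bijection from $[0,\infty)$ onto $[0,1)$, and $b'=h(b)$ on $(0,\infty)$. For $0\le t<t'$,*
$$(1-b(t))\sqrt{t/8}\le b(t)\le\sqrt{t/8},\qquad b(t')-b(t)\le\frac{\sqrt{t'}-\sqrt t}{\sqrt2}.\tag{8}$$
*Every maximizer in (7) satisfies $s<\tanh(\ell/4)$.*

*Proof.* The quotient in (7) tends to $-\infty$ as $\ell\to0$, and to $0$ from above as $\ell\to\infty$. So the maximum is attained and positive, which gives $s<\tanh(\ell/4)<\ell/4$. It follows that $h(s)\le(1-s)/(4s)$, and the integral in (7) diverges at $1$.

As a maximum of decreasing affine functions, $h$ is decreasing and continuous. Hence $b$ is concave. The bounds on $\coth$ give
$$\frac{(1-s)^2}{16s}\le h(s)\le\frac1{16s}.$$
Therefore $8b^2\le t\le8b^2/(1-b)^2$. Finally, concavity gives $b'(t)\le b(t)/t\le(8t)^{-1/2}$, which we integrate. ∎

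The equations of Section II have a converse.

**Lemma 3.** *Take a finite bipartite graph of links from sources to destinations, without isolated nodes, and a set $A$ of its links. Choose real potentials $f_i,v_j$ and define $\tau,\omega$ by (3). Suppose that positive weights $w$ of total $2$ satisfy (4) at all nodes. Then $P=w(1-\tau)/2$ and $P'=w(1+\tau)/2$ are the relaxed bridges before and after the failure of $A$, for some data with $N=1$.*

*Proof.* By the first equation in (4), $P$ and $P'$ are probability distributions with a common initial marginal $\nu_0$. By the second, $p'_j=p_je^{-v_j/\eta}$. Take $\mathfrak M=P$ and $\nu_N=p$. Lemma 1 applies to $P$ with $\hat\varphi=1$, and to $P'$ with $\hat\varphi=e^{-f}$. ∎

Adding links from every destination to every node makes this graph strongly connected and aperiodic. It creates no new routes.

**Lemma 4.** *Let $0<v_0<\dots<v_n$. Put $\omega_k=\tanh(v_k/2\eta)$, $f_k=\sqrt{v_{k-1}v_k}$ and*
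$$a_k=\omega_k\coth\frac{v_k-f_k}2,\qquad a'_k=\omega_{k-1}\coth\frac{f_k-v_{k-1}}2 .$$
*Assume that $\omega_n<1/2$ and that all $a'_k<1$. Starting from $G_n=1$, define*
$$z_k=\frac{G_k}{1+a_k},\qquad G_{k-1}=(1-a'_k)z_k,\qquad k=n,\dots,1 .$$
*For every $0<\varepsilon\le\omega_0$ there is a network in which the failure of one link, of flow $\varepsilon$, gives*
$$\|P'-P\|=\varepsilon\Big[1+(2-3\omega_n)\sum_{k=1}^nz_k\Big].\tag{9}$$

*Proof.* Build a chain with destinations $0,\dots,n$ of potentials $v_0,\dots,v_n$. For $1\le k\le n$, source $k$ has potential $f_k$ and two links:

- a link to destination $k$, of weight $z_k\coth\frac{v_k-f_k}{2}$, on which $w\tau=z_k$;
- a link to destination $k-1$, of weight $z_k\coth\frac{f_k-v_{k-1}}2$, on which $w\tau=-z_k$.

Source $0$ has potential $v_0$ and a single link, of weight $G_0/\omega_0$, to destination $0$.

All sources are balanced. In the equation of destination $k$, source $k$ contributes $G_k$. If $k<n$, source $k+1$ contributes $-G_k$. So (4) holds except at destination $n$, where the sum is $1$.

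Take two copies of the chain. In the first, multiply the weights by $\varepsilon(1-\omega_n)$. In the second, multiply them by $\varepsilon(1-2\omega_n)$ and reverse the signs of all potentials.

Now add one more source, with two links. The link that fails has weight $\varepsilon$ and goes to destination $n$ of the first copy. The other has weight $2\varepsilon$ and goes to destination $n$ of the second copy. Choose the potential of the new source so that $\tau=1/2$ on this second link. Then (4) holds everywhere.

The weight entering destination $j$ equals $|\sum_{x_N=j}w\tau|/|\omega_j|$. The sums in the numerator have constant sign in each copy. They add up to $-\varepsilon$ in the first copy and to $\varepsilon$ in the second. The total weight is therefore at most $2\varepsilon/\omega_0\le2$. If it is less than $2$, add an isolated link with zero potentials to make up the difference. Lemma 3 applies, and $\frac12\sum w|\tau|$ is the right side of (9). ∎

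*End of the proof of Theorem 1.* Fix $n$, take $v_k=\theta^{n+1-k}$, and let $\theta\to0$. Then $\omega_n\to0$, $a_k\to1/\eta$ and $a'_k\to0$. Consequently
$$\sum_{k=1}^n z_k\longrightarrow\sum_{k=1}^n\Big(\frac\eta{1+\eta}\Big)^k .$$
For each small $\theta$, (9) holds for all sufficiently small $\varepsilon$. Letting $n\to\infty$ gives $\liminf_{\varepsilon\to0}R_\eta(\varepsilon)/\varepsilon\ge1+2\eta$. ∎

These examples can be approximated with the adjacency prior recommended in [1]. Take $N=3$, and replace each link $(i,j)$ by a link from $i$ to a new node, followed by many disjoint two-step paths to $j$. Choose the numbers of paths nearly proportional to the prior weights. This suffices because the bridge is unchanged by rescaling the prior and depends continuously on its positive weights.

## V. Solution to the extremal problem

Throughout this section $\varepsilon$ and $L$ are as in Theorem 2, and $\delta=\eta^{-1/2}$.

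For the upper bound we choose test functions in (5). Assume $\eta\ge4$ and set
$$r=\frac{\eta\varepsilon}{1+\sqrt L},\qquad \kappa=(1+\delta)\Big(1+\frac\delta2\Big).$$
Define a nondecreasing function $\beta$ by
$$\beta(v)=\delta+b\Big(\frac1\eta\log\big(1+\frac vr\big)\Big)\quad(0\le v\le\sqrt\eta),\qquad \beta(v)=\bar\beta:=\beta(\sqrt\eta)+3\delta\quad(v>\sqrt\eta).$$
With the convention $\operatorname{sgn}0=0$, put
$$\psi(v)=\kappa\eta\operatorname{sgn}(v)\,\beta(|v|),\qquad \chi(f)=\kappa\big(\eta+\tfrac12\big)\operatorname{sgn}(f)\,\beta(|f|),\qquad \rho=\kappa\bar\beta r .$$

**Lemma 5.** *For all real $v,f$, with $\tau=\tanh\frac{v-f}2$ and $\omega=\tanh\frac v{2\eta}$,*
$$\frac{|\tau|}2\le\tau\,\big(\psi(v)-\chi(f)\big)+H,\qquad\text{where } H:=\omega\,\psi(v)+\frac\rho2 .\tag{10}$$

*Proof.* Note that $H\ge0$. Both sides of (10) are invariant under $(v,f)\mapsto(-v,-f)$. We may therefore assume $v\ge0$ and $f\neq v$. Put $U=\operatorname{sgn}(v-f)\,(\psi(v)-\chi(f))$. We must show that
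$$U+H/|\tau|\ge\tfrac12 .$$
If $v=0$ or $f\le0$, then $U\ge\kappa\eta\delta\ge1/2$. So let $v,f>0$.

Suppose first that $v>\sqrt\eta$. Then $U\ge-\kappa\bar\beta/2$ and $\omega\ge1/(2\sqrt\eta+1)$. Since $\sqrt\eta\ge2$ and $\bar\beta\ge4\delta$,
$$U+H\ge\kappa\bar\beta\sqrt\eta\,\Big(\frac25-\frac14\Big)\ge\frac35 .$$
This suffices because $|\tau|\le1$.

Now let $v\le\sqrt\eta$, and put $\Delta=\eta\,|\beta(v)-\beta(f)|$. If $f>v$ and $\Delta\ge1/2$, then $U\ge1/2$. This covers every $f>\sqrt\eta$, so from here on $v,f\in(0,\sqrt\eta]$. Set
$$c=\frac{v+f+2r}{|v-f|}>1,\qquad \ell=2\left|\log\frac{v+r}{f+r}\right|,$$
so that $c=\coth(\ell/4)$. Let $\beta_*=\beta(\max\{v,f\})$. Concavity of $b$ and the definition of $h$ give
$$\Delta\ge\frac\ell2\,h(\beta_*-\delta)\ge\frac{1-\beta_*c}2 .\tag{11}$$
Furthermore, $\omega\ge v/(2\eta(1+\delta/2))$ and $|\tau|\le|v-f|/2$. Hence
$$\frac H{|\tau|}\ge(1+\delta)\,\beta(v)\,\frac{v+r}{|v-f|}=(1+\delta)\,\beta(v)\,\frac{c\pm1}2,\tag{12}$$
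where the sign is that of $v-f$.

If $f<v$, then $U\ge\Delta-\kappa\beta(v)/2$. Since $(1+\delta)(c+1)-\kappa\ge c$, (12) gives
$$U+H/|\tau|\ge\Delta+\beta(v)\,c/2 .$$
If $f>v$, we may assume $\Delta<1/2$. Then $\beta(f)\le\beta(v)+\delta^2/2\le(1+\delta)\beta(v)$. Since $U\ge\Delta+\beta(f)/2$, (12) gives
$$U+H/|\tau|\ge\Delta+\beta(f)\,c/2 .$$
In both cases (11) completes the proof. ∎

*Proof of Theorem 2, upper bound.* For $\eta<4$ the bound follows from Theorem 1. Let $\eta\ge4$, and consider an arbitrary failure.

On $A$, the bracket in (5) equals $\chi(f)-(1-\omega)\psi(v)$, which is at least $-\kappa(2\eta+\frac12)\bar\beta$. Multiply (10) by $w$ and sum over the surviving routes. Using (5) and $\sum w\le2$, we obtain
$$\|P'-P\|=\frac{P(A)}2+\sum_{x\notin A}\frac{w|\tau|}{2}\le\Big[\frac12+\kappa\big(2\eta+\tfrac12\big)\bar\beta\Big]P(A)+\rho .\tag{13}$$

It remains to estimate the constants. We have
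$$\log(1+\sqrt\eta/r)=\log\big(1+(1+\sqrt L)e^L\big)\le(1+\sqrt L)^2 .$$
By (8), this gives both
$$\bar\beta\le b(L/\eta)+5\delta\qquad\text{and}\qquad\bar\beta\le5(1+\sqrt L)\,\delta .$$
Also $\kappa(1+\delta^2/4)\le1+2\delta\le2$. Therefore
$$\kappa\big(2\eta+\tfrac12\big)\bar\beta\le2\eta\,b(L/\eta)+24\sqrt\eta,\qquad \rho\le10\,\varepsilon\sqrt\eta .$$
Inserting $P(A)\le\varepsilon$ in (13) proves the upper bound. ∎

*Proof of Theorem 2, lower bound.* For $\eta<100$ there is nothing to prove, since $2\eta b\le20\sqrt\eta$. Let $\eta\ge100$. We apply Lemma 4 with steps chosen by (7).

Put $s_0=\delta$. Let $\ell_k$ be a maximizer in (7) for $s=s_{k-1}$, and set
$$s_k=s_{k-1}+\frac{\ell_k\,h(s_{k-1})}\eta=s_{k-1}+\frac{1-s_{k-1}\coth(\ell_k/4)}\eta .\tag{14}$$
The $s_k$ increase and remain below $1$. Each $\ell_k$ exceeds $4\delta$. Concavity of $b$ gives, by induction,
$$s_k\ge b\big((\ell_1+\dots+\ell_k)/\eta\big).$$
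Let $n\ge0$ be the last index with $\ell_1+\dots+\ell_n\le L$. Then
$$\eta s_n\ge\eta s_{n+1}-1\ge\eta\,b(L/\eta)-1 .\tag{15}$$

Take $v_0=4\eta\varepsilon$ and $v_k=v_{k-1}e^{\ell_k}$. Then $\omega_0=\tanh(2\varepsilon)\ge\varepsilon$, $v_n\le4\sqrt\eta$ and $\omega_n\le2\delta$. Because
$$\frac{v_k}{v_k-f_k}+\frac{v_{k-1}}{f_k-v_{k-1}}=\coth\frac{\ell_k}4<\frac1{s_{k-1}}\le\sqrt\eta,$$
we have
$$a_k+a'_k\le e_k:=\frac1\eta\Big[\coth\frac{\ell_k}4+\frac{v_k+v_{k-1}}2\Big]\le5\delta\le\frac12 .$$
Thus Lemma 4 applies, and $G_{k-1}/G_k\ge1-e_k$.

Let $Y_k=(G_0+\dots+G_k)/G_k$. Then $Y_0=1$ and
$$Y_k\ge1+(1-e_k)Y_{k-1}.$$
On the other hand, $s_{k-1}<\tanh(\ell_k/2)=(v_k-v_{k-1})/(v_k+v_{k-1})$. So (14) gives
$$\eta s_k=1+(1-e_k)\eta s_{k-1}+s_{k-1}\frac{v_k+v_{k-1}}2\le1+(1-e_k)\eta s_{k-1}+\frac{v_k-v_{k-1}}2 .$$
By induction, $\eta s_k-Y_k\le\sqrt\eta+v_k/2$. Since $z_k\ge G_{k-1}$, (15) yields
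$$\sum_{k=1}^nz_k\ge Y_n-1\ge\eta\,b(L/\eta)-3\sqrt\eta-2 .$$
Substituting in (9) gives $R_\eta(\varepsilon)/\varepsilon\ge2\eta\,b(L/\eta)-13\sqrt\eta$. ∎

*Proof of Corollary 3.* By (8), $b(t)\asymp\min\{1,\sqrt t\}$, and $b(t)\sim\sqrt{t/8}$ as $t\to0$. Theorem 2 then gives the asymptotic statements and the upper estimate. It also gives the lower estimate when $\min\{\eta,L\}\ge L_0$, for a suitable absolute constant $L_0$.

If $\eta<L_0$, use $R_\eta(\varepsilon)\ge\varepsilon$, which is seen from one source with two routes. If $L<L_0\le\eta$, monotonicity gives $R_\eta(\varepsilon)\ge R_\eta(\delta e^{-L_0})$. The right side is bounded below by a positive absolute constant. ∎

## VI. Random failures and some extensions

The bounds (6) and (13) are affine in $P(A)$, so they can be averaged.

**Corollary 4.** *Suppose that each link fails with probability at most $q$, with arbitrary dependence between links. Then*
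$$\mathbb E\|p'-p\|\le Nq,\qquad \mathbb E\|P'-P\|\le(1+2\eta)Nq .$$
*If $\eta\ge1$ and $0<\varepsilon:=Nq\le\eta^{-1/2}$, then also*
$$\mathbb E\|P'-P\|\le\varepsilon\,\big[2\eta\,b(L/\eta)+35\sqrt\eta\,\big].$$

*Proof.* A route uses at most $N$ links, so $\mathbb E\,P(A)\le Nq$. Take expectations in (6) and, when $\eta\ge4$, in (13). ∎

The same bounds, with an extra factor $2$, control the expected fraction of indivisible vehicles that change route. Indeed, correlated sampling [13] draws a vehicle's two routes so that they differ with probability at most twice the distance between their laws.

We next ask whether another penalty would do better. Let $\Phi$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $\Phi''>0$. Replace the second term of (1) by
$$\sum_{j:\,\nu_N(j)>0}\nu_N(j)\,\Phi\big(p_j/\nu_N(j)\big).$$

**Theorem 5.** *For this penalty, the least constant $K$ such that $\|P'-P\|\le K\,P(A)$ for all networks and failures is*
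$$K=1+2\sup_{t>0}t\,\Phi''(t).$$

*Proof.* Lemma 1 holds, by the same proof, with terminal factor $\exp(-\Phi'(p_j/\nu_N(j)))$. Thus (2) holds with
$$v_j=\Phi'\big(p_j/\nu_N(j)\big)-\Phi'\big(p'_j/\nu_N(j)\big),$$
where we set $v_j=+\infty$ if $p'_j=0$. This number has the sign of $p_j-p'_j$. It satisfies $|v_j|\le\eta|\log(p_j/p'_j)|$ with $\eta=\sup_t t\Phi''(t)$. The proof of (6) used nothing else about $v_j$, so the upper bound follows.

For the lower bound, fix $t$ and put $\eta=t\Phi''(t)$. Repeat the construction of Lemma 4 with $\nu_N(j)=p_j/t$ at the destinations of the chains. At a destination of potential $v$, determine $\omega$ from
$$\Phi'(t)-\Phi'\Big(t\,\frac{1-\omega}{1+\omega}\Big)=v .$$
Each chain is now built with its own values of $|\omega|$. For small $\varepsilon$, the isolated link takes up the remaining mass of both $\nu_0$ and $\nu_N$. The measures $P$ and $P'$ satisfy the optimality conditions with $\mathfrak M=P$.

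As $v\to0$ we have $\omega\sim v/(2\eta)$. The limits at the end of the proof of Theorem 1 are therefore unchanged, and $K\ge1+2t\Phi''(t)$. ∎

Adding an affine function to $\Phi$ does not change the bridge, so we may normalize $\Phi(1)=\Phi'(1)=0$. If $K\le1+2\eta$, integrating $\Phi''(t)\le\eta/t$ twice gives
$$\Phi(t)\le\eta\,(t\log t-t+1).$$
The penalty of [1] is therefore the pointwise largest one with this guarantee. Among the power penalties $\Phi''(t)=t^{\gamma-2}$, $\gamma>0$, it is the only one with finite $K$. In particular, the $\chi^2$ and Hellinger penalties allow unbounded amplification.

**Example 1.** Take $n\ge2$ sources and $n$ destinations, with $N=1$, uniform marginals and the adjacency prior. Link source $i$ to destinations $i$ and $i+1$ modulo $n$. By symmetry, both the classical and the relaxed bridge put mass $1/(2n)$ on each link.

After one link fails, the only plan with the exact marginals is a perfect matching. The classical bridge therefore moves by $1/2$, however large $n$ is. The relaxed bridge with $\eta=1$ moves by at most $3/(2n)$, and its terminal distribution moves by at most $1/(2n)$.

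## VII. Final comments

The relaxation in [1] was introduced because an approximate terminal distribution is often acceptable. It also supplies a guarantee against failures that the classical bridge lacks. The weight $\eta$ alone fixes the worst amplification, $1+2\eta$, and no choice of prior can make it larger.

We have not found $R_\eta(\varepsilon)$ in closed form at finite $\eta$. When $\varepsilon\sqrt\eta$ is of order one, the error in Theorem 2 is as large as the main term. There we have determined only the order of magnitude.
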